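# Microgrid game with sell-back: A sharp uniqueness threshold and distributed Nash equilibrium seeking over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microgrids that compete for electricity are a standard application of multi-cluster games. In the model of Nguyen et al., the price depends on total purchases, and surplus energy is sold back at a fraction $\varrho$ of that price. Sell-back can destroy the monotonicity on which their analysis rests. We ask when this market still has a unique Nash equilibrium, and how to reach it. Suppose that buying and selling simultaneously is forbidden or unprofitable, and that each microgrid stores energy with one retention rate in $[\eta_-,\eta_+]$. We prove that the equilibrium over $T$ time slots is unique for all costs, demands, capacities and numbers of microgrids if and only if
$$\varrho\,(\eta_+/\eta_-)^{\lfloor T^2/4\rfloor}\le 1 .$$
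Even a unique equilibrium can be unstable under projected gradient tracking, for every step-size and averaging parameter. Averaging the sell-back price, which needs no extra communication, gives linear convergence over directed graphs whenever the equilibrium is unique.

## I. Introduction

In a network of microgrids, the generators and batteries of one owner cooperate, while different owners compete through the electricity price. Zimmermann et al. [2] solve such a multi-cluster game by projected gradient tracking over undirected graphs. Nguyen et al. [1] treat directed graphs, using an averaging step from [3]. Both analyses require a strongly monotone game mapping.

The application in [1] also lets microgrids sell energy back. Sales earn a fixed fraction of the purchase price but do not lower that price. Buyers therefore affect sellers, and sellers do not affect buyers. Batteries carry this one-way influence between time slots, where it can form feedback loops.

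Uniqueness of the Nash equilibrium (NE) is known for storage games priced on *net* load [4]–[6], which lack this asymmetry. Comparative statics of convex flows are developed in [7], [8], and we use their method of decomposing the difference of two optimal flows. For price-taking traders with frictions, existence and lattice theorems appear in [9], [10]. That price distortions can create multiple equilibria is classical [11]. We know of no uniqueness criterion for the sell-back game beyond those for general games, and no distributed method proved to solve it whenever its NE is unique.

**Contributions.** We ask whether sell-back and storage together leave the market with a well-defined outcome that the agents can compute. Under Assumption 1 below, we prove the following.

- Equilibria exist and their prices form a lattice. With a common retention rate, the price is the fixed point of a contraction (Theorem 1).
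- The inequality in the abstract is the exact condition for guaranteed uniqueness (Theorems 2 and 4).
- With one additional local variable, the algorithm of [1] converges linearly whenever the NE is unique (Theorem 3). Without it, the NE can be unstable for all step-sizes (Theorem 5).

**Notations.** We write $[n]=\{1,\dots,n\}$, $y^\pm=\max(\pm y,0)$, and $\Pi_X$ for the Euclidean projection onto $X$. Vectors are ordered entrywise. Positive constants $c,C$ may change from line to line.

## II. Problem Formulation

### A. Microgrid Game with Sell-back

There are $H$ microgrids and $T$ slots. Generator $i$ produces $r^i(t)$ at cost $a^ir^i(t)^2+b^ir^i(t)$. Battery $i$ discharges $u^i(t)$ at cost $a^iu^i(t)^2+b^i|u^i(t)|$. Here $a^i,b^i>0$, and each output lies in a compact interval independent of $t$. From a given initial value, the charge evolves as
$$\eta^iE^i(t-1)-E^i(t)-u^i(t)=0,\tag{1}$$
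with retention rate $\eta^i\in(0,1]$. It stays between zero and a capacity, and $E^i(T)$ lies in a prescribed closed interval.

Microgrid $h$ has demand $D_h(t)$, buys $g_h(t)\in[0,K_h]$ and sells $s_h(t)\ge0$, subject to
$$g_h(t)-s_h(t)+\textstyle\sum_i r^i(t)+\sum_iu^i(t)=D_h(t),\tag{2}$$
where the sums run over its devices. Its feasible set $X_h$ is assumed nonempty. With $c_h$ its total device cost, it minimizes
$$F_h=c_h+\langle p,\,g_h-\varrho s_h\rangle,\qquad p=p(x)=\zeta\textstyle\sum_{l}g_l,$$
where $\zeta>0$ and $\varrho\in(0,1)$. We call this game $\Gamma$. It is the model of [1, Sec. V] with two conventions. Demand is net of fixed generation and may be negative. The terminal interval applies after the last slot and may be a point.

Let $n_h=g_h-s_h$ and $Q_h=\sum_{l\ne h}g_l$. A *round trip* occurs when $g_h(t)s_h(t)>0$.

**Assumption 1.** Either (a) round trips are forbidden in $\Gamma$, or (b) no seller is dominant, meaning that $(1-\varrho)Q_h(t)+\varrho n_h(t)\ge0$ for all $h,t$ and all feasible profiles.

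**Remark 1.** Without this assumption, a seller may buy in order to raise its own price, and an NE need not exist. Take $T=\zeta=1$, $\varrho=4/5$ and $K_1=K_2=2$. Microgrid 1 has no demand and generates $r\in[0,1]$ at cost $(r^2+49r)/40$. Microgrid 2 has demand $2$ and generates $r\in[0,2]$ at cost $r^2/2+2r$. Its best response is $g_2=(4-g_1)/3$.

Given $r$, microgrid 1 buys $g_1=(4r-g_2)^+/2$. Its resulting cost increases on $[0,g_2/4]$ and is strictly concave on $[g_2/4,1]$. Hence it chooses $r=0$, at cost $0$, or $r=1$, at cost $(25-(g_2+4)^2)/20$. The first choice leads to $g_2=4/3$, where the second is better. The second leads to $g_2=4/5$, where the first is better.

### B. Frozen Games

For $\sigma=(\sigma_h)_h\in\mathbb R^{HT}$, let $\Gamma(\sigma)$ be the game on the sets $X_h$, with round trips allowed, whose costs are $c_h+\langle p,g_h\rangle-\langle\sigma_h,s_h\rangle$. Freezing the asymmetric part of a game is a classical device [12]. The frozen game has the potential
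$$\textstyle\sum_h\big(c_h+\frac\zeta2\|g_h\|^2-\langle\sigma_h,s_h\rangle\big)+\frac\zeta2\|\sum_hg_h\|^2 .$$

We obtain *smooth coordinates* by eliminating $E^i$ and $s_h$, and writing $u=u_+-u_-$ with $u_\pm\ge0$ and cost $a(u_+^2+u_-^2)+b(u_++u_-)$. Best responses have $u_+u_-=0$, so equilibria are unchanged. The potential becomes a strongly convex quadratic on the whole space, with $\sigma$ entering linearly.

Thus $\Gamma(\sigma)$ has a unique NE $x(\sigma)$. It is the projection of an affine function of $\sigma$ onto a polyhedron, in a fixed Euclidean norm, so it is Lipschitz and piecewise affine. Put $P(\sigma)=p(x(\sigma))$. An argument in $\mathbb R^T$ means that all $\sigma_h$ equal that vector.

### C. Communication Networks

Microgrid $h$ is a cluster $\mathcal V_h$ of $N_h\ge1$ agents, and $c_h=\sum_{i\in\mathcal V_h}c^i$, where only agent $i$ knows $c^i$. The networks are those of [1].

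**Assumption 2.** The row-stochastic matrix $\mathbf R$ on all agents and the column-stochastic matrices $\mathbf C_h$ on the clusters have positive diagonals and strongly connected graphs.

## III. Algorithm

In smooth coordinates, define
$$f^i(x;q)=N_hc^i+\langle p(x),g_h\rangle-\varrho\langle q,s_h\rangle,\qquad i\in\mathcal V_h .$$
Agent $i$ keeps estimates $v^i,z^i$ of the whole profile, a gradient tracker $y^i$, and a price estimate $q^i\in\mathbb R^T$. Write $G^i(k)=\nabla_hf^i(v^i(k);q^i(k))$. From arbitrary $v^i(0)=z^i(0)$ and $q^i(0)$, with $y^i(0)=G^i(0)$, it iterates
$$\begin{aligned}
v^i(k+1)&=\textstyle\sum_j[\mathbf R]_{ij}z^j(k),\\
q^i(k+1)&=(1-\theta)q^i(k)+\theta\,p(v^i(k)),\\
y^i(k+1)&=\textstyle\sum_j[\mathbf C_h]_{ij}y^j(k)+G^i(k+1)-G^i(k),\\
z_h^i(k+1)&=(1-\gamma)\Pi_{X_h}[v_h^i(k+1)]+\gamma\Pi_{X_h}[v_h^i(k+1)-\alpha y^i(k+1)],\\
z^i_{-h}(k+1)&=v^i_{-h}(k+1).
\end{aligned}\tag{3}$$
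Apart from its second line, this is the algorithm of [1] applied to a frozen game. The variable $q^i$ is never transmitted.

## IV. Analysis

### A. Preliminaries

**Lemma 1.** Under Assumption 1, a profile $x$ is an NE of $\Gamma$ if and only if $x=x(\varrho p(x))$. Hence equilibria correspond bijectively to solutions of $p=P(\varrho p)$.

*Proof.* Raising $g_h(t)$ and $s_h(t)$ together changes $F_h$ at the rate
$$\zeta\big[(1-\varrho)(Q_h(t)+2g_h(t))+\varrho n_h(t)\big].\tag{4}$$
So in case (b) round trips are strictly dominated. In either case, microgrid $h$ effectively minimizes $c_h+\sum_t\psi_t(n_h(t))$ subject to $n_h\le K_h$, where
$$\psi_t(n)=\zeta(Q_h(t)+n^+)n^+-\varrho\zeta Q_h(t)n^-$$
is convex.

Let $p=p(x)$. If $x=x(\varrho p)$, then $x$ has no round trip either, since reducing one saves at the rate $(1-\varrho)p(t)+\zeta g_h(t)>0$. It therefore suffices to consider $x$ without round trips.

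In $\Gamma(\varrho p)$, the least cost of a net import $n$ is the convex function
$$\tilde\psi_t(n)=\min_{n^+\le g\le K_h}\big[\zeta(Q_h(t)+g)g-\varrho p(t)(g-n)\big].$$
If $n_h(t)\le0$, then $p(t)=\zeta Q_h(t)$ and the minimizer is $n^+$ for all $n$. If $n_h(t)>0$, the minimizer is $n$ for all $n$ near $n_h(t)$. In both cases $\tilde\psi_t=\psi_t$ near $n_h(t)$. Two convex functions that agree near a point are either both minimized there or neither is. ∎

Now fix $\sigma,\sigma'$, and let $\Delta$ denote the change from $\sigma$ to $\sigma'$. The change in the variables $(g,s,r,u,E)$ of microgrid $h$ lies in the kernel of (1)–(2).

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector of the subspace is a sum of elementary vectors whose nonzero entries have the same signs as its own [13]. Fix such a decomposition for each $h$, and call its terms *components*.

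**Lemma 2.** Let $\Delta p(t)>0$, and let $d$ be a component of microgrid $h$, rescaled by a positive factor so that $d_g(t)=1$. Then $(d_g,d_s)$ has exactly one other nonzero entry. For some $\kappa>0$, one of the following holds:

- *Shift arc $t\to t'$:* $d_g(t')=-\kappa$ and $\Delta p(t)+\zeta\Delta g_h(t)<\kappa\,\Delta p(t')$.
- *Sale arc $t\to t'$:* $d_s(t')=\kappa$ and $\Delta p(t)+\zeta\Delta g_h(t)\le\kappa\,\Delta\sigma_h(t')$.

In both cases $\Delta g_h(t)>0$. If all batteries of $h$ have rate $\eta_h$, then $\kappa=\eta_h^{\,t'-t}$.

*Proof.* By first-order optimality, $x_h(\sigma)$ minimizes the separable function
$$c_h+\tfrac\zeta2\|g\|^2+\langle P(\sigma),g\rangle-\langle\sigma_h,s\rangle$$
over $X_h$, and likewise for $\sigma'$. For small $\epsilon>0$, the points $x_h(\sigma)+\epsilon d$ and $x_h(\sigma')-\epsilon d$ lie entrywise between the two minimizers, so they are feasible. By convexity, these two moves do not increase the sum of the device costs. Adding the two optimality inequalities and letting $\epsilon\to0$ gives
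$$\langle\Delta p+\zeta\Delta g_h,\,d_g\rangle\le\langle\Delta\sigma_h,\,d_s\rangle.\tag{5}$$
Sign agreement gives $\Delta g_h(t)>0$, so (5) forces a second nonzero entry.

Regard the equations (1)–(2) as nodes. Each variable occurs either in two equations with opposite signs (an edge) or in just one (a terminal). Purchases and sales are terminals.

The support of $d$ is connected. If it meets $m$ nodes, minimality allows at most $m+1$ variables, and connectedness requires at least $m-1$ edges. It therefore consists of a tree and exactly two terminals. No node can meet just one variable of the support, so the tree is a path between the terminals.

Conservation along the path shows that the second terminal withdraws energy. Passing through battery $i$ from slot $t_1$ to slot $t_2$ multiplies the amount by $(\eta^i)^{t_2-t_1}$, which gives $\kappa$. The two inequalities follow from (5), using $\Delta g_h(t')<0$ for a shift arc. ∎

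**Lemma 3.** From every slot with $\Delta p>0$, a possibly empty sequence of shift arcs leads to the tail of a sale arc.

*Proof.* Let $\mathcal U$ be the set of slots reachable by shift arcs. By Lemma 2, $\Delta p>0$ on $\mathcal U$. Suppose no sale arc starts in $\mathcal U$.

Every component then satisfies $\sum_{t\in\mathcal U}\Delta p(t)d_g(t)\le0$. This is clear if $d_g\le0$ on $\mathcal U$. Otherwise $d$ gives a shift arc inside $\mathcal U$, and the sum is a positive multiple of $\Delta p(t)-\kappa\Delta p(t')<0$. Summing over all components of all microgrids yields $\sum_{t\in\mathcal U}\Delta p(t)^2\le0$, a contradiction. ∎

### B. Main Results

**Theorem 1.** Let Assumption 1 hold.

(i) For arbitrary retention rates, $P$ is order-preserving, and the equilibrium prices of $\Gamma$ form a nonempty complete lattice.

(ii) If all batteries have rate $\eta$, then $p\mapsto P(\varrho p)$ is a contraction with modulus at most $\varrho H/(H+1)$ in the norm $\max_t\eta^t|p(t)|$.

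*Proof.* (i) If $\Delta\sigma\le0$, there is no sale arc, so $\Delta p\le0$ by Lemma 3. An order-preserving self-map of a complete lattice has a nonempty complete lattice of fixed points [14]. Apply this to $[0,\zeta\sum_hK_h]^T$ and use Lemma 1.

(ii) Let $t$ maximize $\eta^t\Delta p(t)$, and suppose the maximum is positive. Choose $h$ with $\zeta\Delta g_h(t)\ge\Delta p(t)/H$, and a component of $h$ with $d_g(t)>0$. By maximality, its arc cannot be a shift arc. Hence
$$(1+1/H)\,\eta^t\Delta p(t)\le\eta^{t'}\Delta\sigma_h(t').$$
Exchanging $\sigma$ and $\sigma'$ gives the corresponding lower bound. ∎

**Theorem 2.** Let Assumption 1 hold, and let the batteries of each microgrid $h$ share a rate $\eta_h\in[\eta_-,\eta_+]$. Then $\Gamma$ has exactly one NE if
$$\varrho\,(\eta_+/\eta_-)^{\lfloor T^2/4\rfloor}\le1.\tag{6}$$

*Proof.* Suppose there are two equilibrium prices, labelled so that $\mathcal U=\{t:\Delta p(t)>0\}$ is nonempty. Since $\Delta\sigma_h=\varrho\Delta p$, all arcs end in $\mathcal U$. Shift arcs satisfy $\Delta p(t)<\kappa\Delta p(t')$, and sale arcs satisfy $\Delta p(t)<\varrho\kappa\Delta p(t')$.

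Take a strongly connected component of this digraph that no arc leaves. By Lemma 3 it contains a sale arc, which lies on a simple cycle, possibly a loop. Multiplying around that cycle gives $1<\varrho\prod\kappa$.

The cycle travels the same total distance $\ell$ forward and backward in time, so $\prod\kappa\le(\eta_+/\eta_-)^\ell$. Its arcs have distinct tails and distinct heads. Thus at most $\min(j,T-j)$ of them cross the gap between slots $j$ and $j+1$ forward, and
$$\ell\le\textstyle\sum_{j=1}^{T-1}\min(j,T-j)=\lfloor T^2/4\rfloor .$$
This contradicts (6). ∎

**Remark 2.** If rates also vary within a microgrid, each path in Lemma 2 meets each equation (2) at most once. The same count bounds its forward length by $\lfloor T^2/4\rfloor$. A simple cycle has at most $T$ arcs, so (6) with exponent $T\lfloor T^2/4\rfloor$ is then sufficient.

### C. Convergence of the Algorithm

Let $\phi$ and $\pi_h$ be the positive stochastic vectors with $\phi^{\mathsf T}\mathbf R=\phi^{\mathsf T}$ and $\mathbf C_h\pi_h=\pi_h$. Set $\bar\pi_i=N_h[\pi_h]_i$ and $\delta_h=\sum_{i\in\mathcal V_h}\phi_i\bar\pi_i$.

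For $\mathbf q=(q^i)_i$, let $\sigma_h(\mathbf q)=\frac\varrho{N_h}\sum_{i\in\mathcal V_h}q^i$. At iteration $k$, the agents aim at $x^\circ=x(\sigma(\mathbf q(k)))$. We measure their errors by
$$W_k=\sum_h\frac1{\delta_h}\sum_i\phi_i\|v_h^i(k)-x_h^\circ\|^2,\qquad e^i=y^i-[\pi_h]_i\sum_{j\in\mathcal V_h}y^j .$$
For $e=(e^i)_i$, we use a Euclidean norm in which each $\mathbf C_h$ strictly contracts zero-sum vectors. Such a norm exists because $\mathbf C_h$ is primitive. The next lemma adapts the analyses in [1]–[3] to a moving target.

**Lemma 4.** Let Assumption 2 hold and $\gamma\in(0,1]$. There is $\varepsilon>0$ such that, for all sufficiently small $\alpha$, the quantity $V_k=(W_k+\varepsilon\|e(k)\|^2)^{1/2}$ satisfies
$$V_{k+1}\le\lambda V_k+C\|\mathbf q(k+1)-\mathbf q(k)\|,\qquad k\ge1,$$
with $\lambda<1$ and $C$ independent of $\theta$.

*Proof.* Omit the index $k$. Let $M$ be the mapping of the current frozen game. It is affine, and its linear part is positive definite and independent of $\mathbf q$. Put $\bar v=\sum_i\phi_iv^i$, put $w^i=\Pi_{X_h}[v_h^i-\alpha y^i]$ for $i\in\mathcal V_h$, and define
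$$J^2=\textstyle\sum_h\sum_{i\in\mathcal V_h}\big(\|z^i-v^i\|^2+\|w^i-v_h^i\|^2\big)+\max_{i,j}\|z^i-z^j\|^2 .$$
Then $v^i-\bar v$, $w^i-\bar v_h$ and $v^i(k+1)-v^i$ are all $O(J)$. Column-stochasticity preserves $\sum_{\mathcal V_h}y^j=\sum_{\mathcal V_h}G^j$, so
$$\tilde y^i:=y^i-\bar\pi_iM_h(x^\circ)=\bar\pi_i\big(M_h(\bar v)-M_h(x^\circ)\big)+O(J+\|e\|).$$

The variational inequalities for $w^i$ and $x^\circ$ give
$$\|w^i-x_h^\circ\|^2\le\|v_h^i-x_h^\circ\|^2-\|w^i-v_h^i\|^2-2\alpha\langle\tilde y^i,w^i-x_h^\circ\rangle .$$
The same holds for $\Pi_{X_h}[v_h^i]$, without the last term. By the variance identity and Assumption 2, applying $\mathbf R$ then reduces the weighted squared distance by at least $c\max_{i,j}\|z^i-z^j\|^2$.

Let $W'$ be $W_{k+1}$ computed with the old target $x^\circ$. Summing with weights $\phi_i/\delta_h$ and using convexity of the squared norm, we obtain
$$W'\le W_k-cJ^2-2\alpha\gamma\langle M(\bar v)-M(x^\circ),\bar v-x^\circ\rangle+C\alpha(J+\|e\|)(J+\|\bar v-x^\circ\|).$$
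Since $W_k\le C(\|\bar v-x^\circ\|^2+J^2)$, Young's inequality gives, for small $\alpha$,
$$W'\le(1-c\alpha)W_k-cJ^2+C\alpha\|e\|^2 .$$
The tracking update gives, for some $\lambda_0<1$,
$$\|e(k+1)\|^2\le\lambda_0\|e\|^2+CJ^2+C\|\mathbf q(k+1)-\mathbf q\|^2 .$$
Choose $\varepsilon$ small enough to absorb the term $\varepsilon CJ^2$, and then $\alpha$ with $C\alpha\le\varepsilon(1-\lambda_0)/2$. Finally, moving the target changes $\sqrt{W'}$ by $O(\|\mathbf q(k+1)-\mathbf q\|)$. ∎

Let $\Psi(\mathbf q)$ consist of one copy of $P(\sigma(\mathbf q))$ for each agent. This map is bounded, Lipschitz, piecewise affine and order-preserving. If $\Gamma$ has a unique NE, then $\Psi$ has a unique fixed point $\mathbf q^*$ by Lemma 1.

**Lemma 5.** If $\Psi$ has a unique fixed point, there is $\tau>0$ such that every solution of $\dot{\mathbf q}=\Psi(\mathbf q)-\mathbf q$ satisfies $\|\mathbf q(\tau)-\mathbf q^*\|\le\frac14\|\mathbf q(0)-\mathbf q^*\|$.

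*Proof.* Picard iteration of
$$\mathbf q(\tau)=e^{-\tau}\mathbf q(0)+\int_0^\tau e^{s-\tau}\Psi(\mathbf q(s))\,ds$$
shows that the flow preserves order. Every sufficiently large cube centered at zero is invariant. The solutions starting at its top and bottom corners are therefore monotone in time, and both converge to $\mathbf q^*$. They enclose all other solutions in the cube. Hence convergence is uniform on bounded sets, and $\mathbf q^*$ is Lyapunov stable.

Near $\mathbf q^*$, the vector field is positively homogeneous in $\mathbf q-\mathbf q^*$. By stability and scaling, the ratio $\|\mathbf q(\tau)-\mathbf q^*\|/\|\mathbf q(0)-\mathbf q^*\|$ tends to zero uniformly on a small punctured ball. It then does so on every bounded set. For distant initial points, use $\|\mathbf q(\tau)-\mathbf q^*\|\le e^{-\tau}\|\mathbf q(0)-\mathbf q^*\|+C$. ∎

**Theorem 3.** Let Assumptions 1–2 hold, with arbitrary retention rates, and suppose $\Gamma$ has a unique NE $x^*$. Fix $\gamma\in(0,1]$. For every sufficiently small $\alpha>0$, there is $\bar\theta>0$ such that, for $\theta\in(0,\bar\theta)$, all $z^i(k)$ in (3) converge linearly to $x^*$ from every initialization.

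*Proof.* The price update reads
$$\mathbf q(k+1)=\mathbf q(k)+\theta\big(\Psi(\mathbf q(k))-\mathbf q(k)\big)+O(\theta V_k).\tag{7}$$
Let $S_k=\|\mathbf q(k)-\mathbf q^*\|+V_k$. The increment in (7) is $O(\theta S_k)$, so Lemma 4 gives $S_{k+1}\le(1+C\theta)S_k$.

During the $m=\lceil\tau/\theta\rceil$ steps after any $k_0\ge1$, we thus have $S_k\le CS_{k_0}$. Lemma 4 then gives $V_k\le(\lambda^{k-k_0}+C\theta)S_{k_0}$. The perturbations in (7) sum to $O(\theta S_{k_0})$ over these steps, and so do the local errors of Euler's method. By Gronwall's inequality and Lemma 5,
$$S_{k_0+m}\le(\tfrac14+\lambda^m+C\theta)S_{k_0}\le\tfrac12S_{k_0}$$
for small $\theta$. Since $\|z^i(k)-x^*\|\le CS_k$, the claim follows. ∎

## V. Multiplicity and Instability in Networked Microgrids

### A. System Model

We build markets from microgrids that each move energy between two slots. Rescaling costs, we take $\zeta=1$.

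A *link* $j$ from slot $t_j$ to slot $t_j'\ne t_j$ has a rate $\eta_j$, a gain $\kappa_j=\eta_j^{\,t_j'-t_j}$, a stiffness $\omega_j>1+\kappa_j^2$ and a bound $A_j>0$. It is either a *sale link*, with $\varrho_j=\varrho$, or a *shift link*, with $\varrho_j=1$.

**Lemma 6.** For every finite family of links, there is a game $\Gamma$ satisfying Assumption 1(b) strictly whose equilibria correspond bijectively to the solutions $f$ of
$$\xi(t)=\sum_{j:\,t_j=t}f_j-\sum_{\text{shift }j:\,t_j'=t}\kappa_jf_j,\qquad
f_j=\Pi_{[-A_j,A_j]}\Big[\frac{\varrho_j\kappa_j\xi(t_j')-\xi(t_j)}{\omega_j}\Big].\tag{8}$$
The game has one microgrid without devices and, for each link $j$, one microgrid with a single battery of rate $\eta_j$.

*Proof.* Fix a link and drop its index, except in $\varrho_j$. Put $U=2(1+\kappa)A$ and impose $|u|\le2U$. Set the purchase cap to $K=2A$ for a sale link and $K=U$ for a shift link. Outside $\{t,t'\}$, set the demand to $K+2U$, which forces $u=2U$ and $g=K$.

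For a sign $\epsilon$ chosen below, fix the terminal charge so that the remaining schedules are
$$u(t)=\epsilon U-f,\qquad u(t')=-\epsilon U+\kappa f .$$
This is possible because $\eta^{-t}u(t)+\eta^{-t'}u(t')$ does not depend on $f$. A large initial charge and a larger capacity make the other charge limits slack.

Choose $D(t)$ so that $n(t)=K-A+f$. The cap then enforces $f\le A$. The demand at $t'$ depends on the type of link.

- For a shift link, choose $D(t')$ so that $n(t')=K-\kappa A-\kappa f$. Then $f\ge-A$, and the microgrid buys in both slots.
- For a sale link, take $D(t')=-2U$, so that $n(t')\le0$.

Choose generic positive weights $w_t$, with $w_{t_j}\ne\varrho_j\kappa_jw_{t_j'}$ for all $j$. For large $\Lambda$, give the microgrid without devices a sufficient cap and the demand that makes $p=\Lambda w$ when all $f_j=0$. Net exports are bounded independently of $\Lambda$, so Assumption 1(b) holds strictly and we may disregard round trips. Then $\xi=p-\Lambda w$ is bounded independently of $\Lambda$. It is given by (8) whenever all $|f_j|\le A_j$.

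Choose $a>0$ so that $\omega=1+2a(1+\kappa^2)$ for a sale link and $\omega=(1+\kappa^2)(1+2a)$ for a shift link. The cost of the microgrid is convex in $f$, and its derivative on $[-A,A]$ is
$$\omega f+\xi(t)-\varrho_j\kappa\xi(t')+\Big[\Lambda(w_t-\varrho_j\kappa w_{t'})+C_0-\epsilon(1+\kappa)(2aU+b)\Big],\tag{9}$$
where $C_0$ is independent of $\Lambda,\epsilon,b$. For large $\Lambda$, choose $\epsilon$ and $b>0$ to make the bracket zero.

A sale link may also choose $f<-A$ and sell at $t$. However, its left derivative at $-A$ is smaller than (9) by $(1-\varrho)p(t)$, and so is negative for large $\Lambda$. Thus all best responses lie in $[-A,A]$, and their optimality conditions are (8). ∎

### B. Sharpness of the Threshold

**Theorem 4.** If (6) fails, some game satisfying Assumption 1(b) has at least three equilibria. Each of its microgrids has at most one battery, with rate $\eta_-$ or $\eta_+$.

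*Proof.* Let $L=2\lfloor T/2\rfloor$, let $t_1,\dots,t_L$ be the first $L$ terms of $1,T,2,T-1,\dots$, and put $t_{L+1}=t_1$. Let link $j$ go from $t_j$ to $t_{j+1}$, with rate $\eta_+$ if it goes forward and $\eta_-$ otherwise. The total forward length is $\lfloor T^2/4\rfloor$, so $\varrho\kappa_1\cdots\kappa_L>1$.

Make link $L$ a sale link and the others shift links. Fix admissible stiffnesses and take $m$ copies of each link. Define $\xi_1=1$, $f_1=1/m$, and, for $j<L$,
$$\xi_{j+1}=(\xi_j+\omega_jf_j)/\kappa_j,\qquad f_{j+1}=\kappa_jf_j+\xi_{j+1}/m .$$
All $f_j$ are positive and $O(1/m)$. As $m\to\infty$,
$$\xi_L\to(\kappa_1\cdots\kappa_{L-1})^{-1}<\varrho\kappa_L .$$
Hence $\varrho\kappa_L\xi_1-\xi_L>\omega_Lf_L$ for large $m$. With $A_j=1$ for $j<L$ and $A_L=f_L$, the vector $f$ solves (8), with $\xi(t_j)=\xi_j$. So do $-f$ and $0$. ∎

**Remark 3.** The simulation in [1] uses $\varrho=0.8$ and rates in $[0.95,0.99]$. For these values, (6) holds for $T\le4$ and fails for $T\ge5$. For $T=24$, it requires the rates to agree to within about $0.155\%$. Our counterexamples use many microgrids and make no claim about the particular instance simulated in [1].

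### C. Instability without Price Averaging

The algorithm of [1] is (3) without $q^i$, run with the gradients of $F_h$ in the variables $(r,u,g,s)$. Take one agent per cluster and $\mathbf R=\mathbf 1\mathbf 1^{\mathsf T}/H$. From a common feasible start, all $v^i$ equal one profile $x$, which follows
$$x_h(k+1)=x_h(k)+\tfrac\gamma H\big(\Pi_{X_h}[x_h(k)-\alpha\nabla_hF_h(x(k))]-x_h(k)\big).\tag{10}$$
The next construction borrows from circuit theory the fact that a passive network can amplify an oscillating voltage [15].

**Theorem 5.** Let $L\ge1$ be an integer, $T\ge8L$, $2^{-L/2}<\varrho<1$ and $\eta\in(0,1]$. There is a game satisfying Assumption 1(b), with all rates equal to $\eta$, whose unique NE is Lyapunov unstable under (10) for every $\alpha>0$ and $\gamma\in(0,1]$.

*Proof.* Use Lemma 6 with all $\eta_j=\eta$ and $A_j=1$. The NE is $f=0$, and it is unique by Theorem 1.

Near this NE, the feasible set of link $j$ is parametrized by $f_j$ and the sizes of two round trips. Round trips have strictly positive marginal cost by (4). So, near the NE, the projection in (10) maps onto the edge without round trips, and the microgrid without devices stays fixed. The direction of that edge has squared length $\tau_j=2(1+\kappa_j^2)$. By (9), the iteration on these edges is $f\mapsto f+\frac{\alpha\gamma}H\mathbf Bf$, where
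$$(\mathbf Bf)_j=-\big(\omega_jf_j+\xi(t_j)-\varrho_j\kappa_j\xi(t_j')\big)/\tau_j .$$
It suffices to give $\mathbf B$ an eigenvalue with positive real part.

Take $m_j$ copies of link $j$, and put $Y_j=m_j/(\tau_j\lambda+\omega_j)$ and $\chi(t)=\eta^t\xi(t)$. Eliminating $f$ shows that $\lambda$ with $\operatorname{Re}\lambda>0$ is an eigenvalue whenever
$$\chi(t)=\sum_{t_j=t}Y_j\big(\varrho_j\chi(t_j')-\chi(t)\big)-\sum_{\text{shift},\ t_j'=t}\kappa_j^2Y_j\big(\chi(t)-\chi(t_j)\big)\tag{11}$$
has a nonzero solution.

Label $8L$ slots by $(\ell,n)\in[L]\times\mathbb Z_8$, identifying layer $0$ with layer $L$. Let $B$ be a large integer. From each slot $(\ell,n)$, draw two links:

- to $(\ell-1,n+1)$, with $\omega_j=2+\kappa_j^2$ and $m_j=\lceil\tau_jB^{L-\ell+2}\rceil$;
- to $(\ell-1,n-1)$, with $\omega_j=B^2$ and $m_j=B^{L-\ell+3}$.

These are sale links for $\ell=1$ and shift links otherwise.

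Set $\lambda=B\mu$. As $B\to\infty$, the ratio $Y_j/B^{L-\ell+1}$ tends to $1/\mu$ for the first kind of link and to $1$ for the second, locally uniformly on $\operatorname{Re}\mu>0$. Divide the equations (11) of layer $\ell$ by $B^{L-\ell+1}$. The left side and the last sum vanish in the limit, leaving
$$(1+\mu)\chi(\ell,n)=\hat\varrho_\ell\big[\chi(\ell-1,n+1)+\mu\,\chi(\ell-1,n-1)\big],\tag{12}$$
where $\hat\varrho_1=\varrho$ and $\hat\varrho_\ell=1$ otherwise.

At $\mu=1$, iterating (12) through all layers gives $\|\chi\|_\infty\le\varrho\|\chi\|_\infty$. Hence its determinant is not identically zero. Now let $\nu=(1+\mathrm i)/\sqrt2$ and $\beta=\varrho^{-1/L}<\sqrt2$. The vector $\chi(\ell,n)=\beta^\ell\nu^n$, $\ell\in[L]$, solves (12) at
$$\mu_0=-\frac{\beta-\nu}{\beta-\bar\nu},\qquad \operatorname{Re}\mu_0=\frac{\beta(\sqrt2-\beta)}{|\beta-\nu|^2}>0 .$$
By Hurwitz's theorem, for large $B$ the determinant of (11) vanishes at some $\mu$ near $\mu_0$. This gives the required eigenvalue. ∎

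Thus eight slots suffice for $\varrho=0.8$, and every $\varrho\in(0,1)$ admits such an example on a long enough horizon. Algorithm (3) converges on all of them by Theorem 3.

## VI. Conclusions and Future Work

Once round trips are excluded, the sell-back game has an order-preserving price response, even when its game mapping is not monotone. With one retention rate per microgrid, condition (6) decides exactly when uniqueness is guaranteed. Averaging the decisions may fail to stabilize a unique equilibrium, whereas also averaging the sell-back price always succeeds. Explicit step-size bounds for (3) remain to be found, as do the exact thresholds for a fixed number of microgrids and for microgrids that mix retention rates.
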